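# Almost Always, but Not Always: Generic Convergence of Rotosolve to Local Minima, and Undecidability of Its Exact Cyclic Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does Rotosolve converge, and to what? Fix any non-scalar observable on $n\ge2$ qubits and any number $d\ge2$ of rotation gates. For almost every choice of the circuit's fixed $n$-qubit unitaries and almost every initial point, we prove that randomized Rotosolve with exact evaluations almost surely has only local minimizers as limit points, and that its energy converges linearly. The local Polyak-Łojasiewicz (PL) inequality, which earlier analyses assume, is proved for these circuits. Two further guarantees hold if $d<2(2^n-m)$, where $m$ is the largest eigenvalue multiplicity of the observable. The exact cyclic algorithm converges to a local minimizer from almost every start, and the randomized algorithm with sufficiently fast-growing shot counts does so almost surely from every start. On exceptional circuits the answer is negative. We give a four-qubit instance on which exact cyclic Rotosolve, from an open set of starts, keeps its gradient norm above one forever. On a larger fixed instance, it is undecidable from the initial point whether it behaves in this way or reaches the ground state.

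## I. Introduction

Variational Quantum Algorithms train a parametrized circuit with a classical optimizer. Rotosolve [1], [2] is among the most widely used optimizers designed for this task. The objective is a sinusoid in each rotation angle, so three evaluations locate the best value of that angle. The algorithm sweeps cyclically through the gates and needs no step-size.

Its convergence remained open for years [3]. Pramanik and Chandra [4] replaced the cyclic order by a random one and bounded the time needed to reach a small gradient. They obtained a linear rate by assuming a local PL condition, following Ding et al. [5]. This leaves three questions. Does Rotosolve find a minimum, or can it stop at a saddle? Is the PL inequality true? And does the cyclic algorithm used in practice converge at all? The last is tied to a closing question of [4], on objectives for which minimizing along one coordinate maximizes along another.

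The saddle-avoidance theorems for coordinate descent [6]–[8] do not answer these questions. They use small steps, which make each update invertible. An exact minimization erases a coordinate, and it is discontinuous where the sinusoid is flat. Exact minimization has been treated for two blocks under a rank condition [9], and generic linear convergence is known for the higher-order power method [10]. For quantum circuits, convergence of gradient methods to ground states has been proved under heavy overparametrization [11], or under local surjectivity and non-divergence [12].

On the negative side, Powell [13] constructed piecewise-defined functions on which cyclic exact minimization approaches a loop of non-stationary points. His functions are not circuit objectives, which are analytic and sinusoidal in every coordinate.

Section II lists our contributions. Sections III and IV describe the setting and the algorithm. Section V proves the convergence theorems, Section VI gives the counterexamples, and Section VII concludes.

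## II. Main Contributions

1. For every non-scalar observable and almost every circuit, we prove the local PL inequality. We also show that exact randomized Rotosolve, from almost every start, almost surely approaches *local minimizers*, with a linear rate in energy [Theorem 1].
2. When $d<2(2^n-m)$, we prove convergence to a local minimizer for the *exact cyclic* algorithm [Theorem 2] and for the randomized algorithm with *growing finite shot counts* [Theorem 3].
3. The two exact results extend to *every* circuit once an arbitrarily small random classical term is added to the objective [Proposition 1].
4. Exact cyclic Rotosolve *can fail to approach stationarity*, on four qubits and with a unique minimizer at every update [Theorem 4]. The guarantee of [4] therefore does not extend to the cyclic order.
5. Exact cyclic Rotosolve can simulate arbitrary normalized polynomial maps [Lemma 7], and its convergence is *undecidable* [Theorem 5].

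## III. Problem-Setting and Assumptions

Let $n,d\ge2$ and $N=2^n$. The circuit prepares
$$\psi(\theta)=V_dU_d(\theta_d)\cdots V_1U_1(\theta_1)V_0\,\iota,\qquad U_j(\theta_j)=e^{-i\theta_j\boldsymbol\sigma_j/2}.$$
Here $\iota$ is a unit vector, the $\boldsymbol\sigma_j$ are single-qubit Pauli matrices, and the $V_j$ are fixed unitaries. This is the model of [4], with $V_0$ preparing the input state.

**Problem.** Minimize $f(\theta)=\langle\psi(\theta)|H|\psi(\theta)\rangle$ over $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. We write $f^*$ for the minimum.

**Assumption 1 (Observable).** $H$ is Hermitian and is not a multiple of the identity. Its largest eigenvalue multiplicity is $m$.

"Almost every circuit" refers to Haar measure on $(V_0,\dots,V_d)\in U(N)^{d+1}$, with everything else fixed. Such a statement holds with probability one for any given circuit after an arbitrarily small random perturbation that has a density on $U(N)^{d+1}$.

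The next two assumptions are used only where stated.

**Assumption 2 (Number of parameters).** $d<2(N-m)$.

For a Pauli observable, this reads $d<2^n$.

**Assumption 3 (Shots).** At iteration $t$, each evaluation averages $n_t$ independent projective measurements of $H$. The numbers $\sigma_t=n_t^{-1/2}$ are deterministic, nonincreasing and summable.

**Definition 1.** A *saddle* is a critical point whose Hessian has a negative eigenvalue. A sequence converges *linearly* if its error is $O(\rho^t)$ for some $\rho<1$, with constants that may depend on the run.

## IV. Overview of Rotosolve

Put $g_j=\partial_jf$, $h_j=\partial_j^2f$ and $A_j=|h_j+ig_j|$. The sinusoidal form of the objective [1] is
$$f(\theta+\delta e_j)=f(\theta)+g_j\sin\delta+h_j(1-\cos\delta).\tag{1}$$
Gate $j$ is *flat* at $\theta$ if $A_j=0$. The update $T_j$ replaces $\theta_j$ by $\theta_j-\arg(h_j+ig_j)$, and leaves a flat gate unchanged. Where $A_j>0$, the map $T_j$ is analytic and depends only on the other coordinates $\theta_{-j}$.

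> **Algorithm 1: Rotosolve.** For $t=0,1,\dots$:
> 1. Choose $j=j_t$, either independently and uniformly (*randomized*) or by repeating a fixed permutation (*cyclic*).
> 2. Evaluate $f_0=f(\theta^t)$ and $f_\pm=f(\theta^t\pm\frac\pi2e_j)$.
> 3. Set $g=(f_+-f_-)/2$ and $h=(f_++f_-)/2-f_0$.
> 4. Set $\theta^{t+1}=\theta^t-\arg(h+ig)\,e_j$, where $\arg0=0$.

By (1), an exact update gains
$$f(\theta)-f(T_j\theta)=A_j-h_j\ge g_j^2/(2A_{\max}),\tag{2}$$
where $A_{\max}=\max_{j,\theta}A_j$. The continuous function $\Gamma=\sum_j(A_j-h_j)$ vanishes exactly on the set $K$ of *coordinate-wise minimizers*. These are the critical points at which all $h_j\ge0$, and they may be saddles.

**Lemma 1 (Noisy update).** If $h_j+ig_j$ is estimated with error $\xi$, the new point $\theta^+$ satisfies $f(\theta^+)\le f(T_j\theta)+2|\xi|$. If $A_j>0$, then also
$$|\theta^+-T_j\theta|\le\pi|\xi|/A_j,\qquad f(\theta^+)\le f(T_j\theta)+2|\xi|^2/A_j.$$

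*Proof.* The flat case is trivial. Otherwise, the unit complex numbers with the true and the estimated arguments are at a distance $\ell\le\min(2,2|\xi|/A_j)$. The angular error is at most $\pi\ell/2$, and the excess energy is $A_j\ell^2/2$. ∎

Our proofs use the following properties of the landscape.

**Definition 2.** The objective is *regular* if (R1) and (R2) hold at every critical point $p$, with $Q=\nabla^2f(p)$ and $J=\{j:Q_{jj}\ne0\}$, and if (R3) holds.

- **(R1)** Near $p$, the critical set is a manifold of codimension at least two, whose tangent spaces are the kernels of the Hessian.
- **(R2)** The vectors $e_j$, $j\in J$, together with $\ker Q$, span $\mathbb R^d$. The graph on $J$ with edges $Q_{jk}\ne0$ is connected.
- **(R3)** For all $j\ne k$, the function $W_{jk}=h_j\partial_kg_j-g_j\partial_kh_j$ is not identically zero.

It is *strongly regular* if, in addition, every critical point is nondegenerate and (R4) holds.

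- **(R4)** There is no path $p^0,\dots,p^d$ that updates each coordinate once, begins by updating a flat gate, and has both endpoints of every step minimizing $f$ along that step's coordinate.

## V. Discussion on Convergence

### A. The Landscape of Almost Every Circuit

**Key Observation.** Fix $\theta$. Let $C_j=V_dU_d\cdots U_{j+1}V_j$ and $Y_j=C_j\boldsymbol\sigma_jC_j^\dagger$, so that $\psi=C_0\iota$. Then
$$\psi(\theta+\delta)=e^{-i\delta_dY_d/2}\cdots e^{-i\delta_1Y_1/2}\psi.\tag{3}$$
The change of variables $(V_j)\mapsto(C_j)$ is a diffeomorphism. Hence $\psi,Y_1,\dots,Y_d$ vary freely, each $Y_j$ over the connected Grassmannian $\mathcal G$ of traceless Hermitian involutions.

All the conditions considered below are semialgebraic, and projection does not raise dimension [14]. This gives the following *counting principle*. Suppose an event involves $k$ real parameters, including $\theta$, and each value of these confines $(\psi,Y_1,\dots,Y_d)$ to a set of codimension greater than $k$. Then, for almost every circuit, the event occurs for no value of the parameters.

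Consider one gate. The vector $y=Y\psi$ ranges over the sphere
$$S_\psi=\{y:|y|=1,\ \langle\psi|y\rangle\in\mathbb R\}.$$
The $Y$ with $y=\pm\psi$ have codimension $N$ in $\mathcal G$. Over the rest of $S_\psi$, the map $Y\mapsto y$ is a fiber bundle with connected fibers. Indeed, $Y$ swaps $\psi$ and $y$, and is an arbitrary traceless Hermitian involution on the orthogonal complement of their span. With $E=\langle\psi|H|\psi\rangle$ and $r=(H-E)\psi$, the derivatives along this gate are
$$g=\operatorname{Im}\langle r|y\rangle,\qquad h=\tfrac12\langle y|(H-E)|y\rangle.$$

**Lemma 2 (One gate).** Suppose $\psi$ is not an eigenvector of $H$. In $\mathcal G$, the set $\{g=0\}$ has codimension one, and $\{g=h=0\}$ has codimension at least two. The part of $\{g=0\}$ where $y\ne\pm\psi$ is a connected regular level set.

*Proof.* The functional $g$ is nonzero at $y=ir/|r|$. So $g=0$ cuts out a great sphere of dimension $2N-3\ge5$ in $S_\psi$. This sphere contains the normalizations of $\psi+tr$ for real $t$, at which $h=t|r|^2+O(t^2)$. Thus $h$ is not identically zero on it. Pulling back to $\mathcal G$ gives the claims. ∎

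**Lemma 3 (Generic regularity).** Under Assumption 1, almost every circuit has a regular objective, and each of its local minimizers is nondegenerate or prepares a ground state. If Assumption 2 also holds, almost every circuit prepares no eigenvector of $H$ and has a strongly regular objective.

*Proof.* *Critical points that are not eigenvectors.* If some $Y_j\psi=\pm\psi$, the conditions have codimension at least $N+d-1>d$. The counting principle excludes this case.

The remaining data with $g_1=\dots=g_d=0$ form an analytic manifold $Z$ of codimension $d$, cut out transversally. By the parametric Sard theorem, these critical points are nondegenerate for almost every circuit.

The manifold $Z$ submerses, with connected fibers, onto the unit vectors that are not eigenvectors. This base is connected, since eigenspaces have real codimension at least two. So $Z$ is connected. By Lemma 2, it contains a point at which all $Y_j$ equal a single $Y$ with $h\ne0$. There, (3) depends only on $\sum_j\delta_j$, so $Q_{jk}=h$ for all $j,k$.

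Each equation $Q_{jk}=0$ therefore has positive codimension in $Z$, and is excluded by the counting principle. This gives (R1) and (R2). At the same point $W_{jk}=h^2\ne0$, so analyticity gives (R3) for almost every circuit.

*Eigenvectors.* Let $\mathcal E$ be an eigenspace with eigenvalue $E$ and real codimension $D\ge2$. Let $\Pi$ project onto $\mathcal E^\perp$, and put $z=\Pi\psi(\theta)$. Then
$$f-E=\langle z|(H-E)|z\rangle.\tag{4}$$
At a point with $z=0$, set $\tau_j=-i\Pi Y_j\psi=2\partial_jz$. Then $Q_{jk}=B(\tau_j,\tau_k)$, where
$$B(\tau,\tau')=\tfrac12\operatorname{Re}\langle\tau|(H-E)|\tau'\rangle$$
is nondegenerate on $\mathcal E^\perp$. As $Y_j$ varies, $\tau_j$ fills the unit ball of $\mathcal E^\perp$. So every nontrivial polynomial equation in $\tau_j$ has positive codimension in $\mathcal G$.

Suppose the $\tau_j$ with $j\in J$ lie in a real hyperplane $\ker\ell$. Then *every* gate satisfies $B(\tau_j,\tau_j)\,\ell(\tau_j)=0$. Together with $z=0$, this has codimension at least $d+D$. The point $\theta$ and the hyperplane supply only $d+D-1$ parameters, so this case is excluded.

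Suppose the graph on $J$ is disconnected, with $a$ and $b$ in different components. Then $B(\tau_a,\tau_b)=0$, and every other gate satisfies
$$B(\tau_j,\tau_j)\,B(\tau_j,\tau_a)\,B(\tau_j,\tau_b)=0.$$
The total codimension is at least $D+d-1>d$, so this case is excluded too.

This proves (R2) and shows that $z$ is a submersion. By (4), condition (R1) holds, and the point is a local minimizer only if $E$ is the smallest eigenvalue.

*Strong regularity.* Under Assumption 2, every eigenspace has $D>d$. So almost every circuit prepares no eigenvector.

Consider a path forbidden by (R4). Replacing $p^0$ by $p^1$, we may take its first step to be zero. Let $M$ be the set of gates that move. These gates and the first gate are flat when visited, and every other gate has $g=0$ when visited.

Fix $p^0$ and the $|M|$ displacements, and use (3) at $p^0$. When gate $j$ is visited, it sees an effective input state and an effective observable. These depend only on $\psi$ and on the gates visited earlier, and the state is not an eigenvector of the observable. Applying Lemma 2 in the order of the visits gives codimension at least $d+|M|+1$. There are only $d+|M|$ parameters, so (R4) holds. ∎

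### B. Escaping Saddles Without Invertibility

An exact update collapses the torus onto a hypersurface. The next lemma shows that later updates lose no further dimension.

**Lemma 4 (No further collapse).** Let $f$ be regular, let $\theta^0$ have a density, and fix any index sequence. Under exact updates, $\theta^t_{-j_t}$ has a density on $\mathbb T^{d-1}$ for every $t$. Consequently, from almost every start, no finite sequence of updates reaches a critical point.

*Proof.* We use induction on $t$. Write $j=j_t$ and $k=j_{t+1}$. If $k=j$, the vector does not change. Otherwise, $\theta^{t+1}_{-k}$ is obtained from $\theta^t_{-j}$ by exchanging $\theta_k$ for the new value of $\theta_j$. This map has Jacobian determinant $\pm W_{jk}/A_j^2$. By (R3) and analyticity, it is a local diffeomorphism outside a closed null set, so it preserves absolute continuity.

By (R1), the critical set projects to a null subset of $\mathbb T^{d-1}$. There are countably many finite index sequences, which gives the last claim. ∎

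For a finite word $w$ of indices, let $T_w$ be the corresponding composition of updates. The main step is that a word of *bounded* length leads below a saddle, however close to it one starts.

**Lemma 5 (Escape words).** Let $f$ be regular and let $p\in K$ be a saddle. There are a neighborhood $\mathcal U$ of $p$, an integer $L$ and $c>0$ with the following property. If $\theta\in\mathcal U$ is at distance $r>0$ from the critical set, then some word $w$ over $J$ of length at most $L$ satisfies
$$f(T_w\theta)\le f(p)-cr^2.$$

*Proof.* Put $q(v)=v^\top Qv$. For $j\in J$ we have $Q_{jj}>0$, and the derivative of $T_j$ at $p$ is
$$P_jv=v-\frac{(Qv)_j}{Q_{jj}}e_j,\qquad\text{with}\qquad q(P_jv)=q(v)-\frac{(Qv)_j^2}{Q_{jj}}.\tag{5}$$
Hence $G_w(v)=q(v)-q(P_wv)$ is a positive semidefinite quadratic form. It follows that
$$\mathcal S=\{v:\ \sup_wG_w(v)<\infty\}$$
is a linear subspace. It contains $\ker Q$ and is invariant under every $P_j$. In particular, if $v\in\mathcal S$ and $(Qv)_j\ne0$, then $e_j\in\mathcal S$.

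By (R2), the numbers $(Qv)_j$, $j\in J$, all vanish only when $v\in\ker Q$. So if $\mathcal S\ne\ker Q$, then $\mathcal S$ contains some $e_j$ with $j\in J$. By connectivity it contains all of them, and $\mathcal S=\mathbb R^d$.

The same fact gives $\max_{j\in J}(Qv)_j^2/Q_{jj}\ge c'|q(v)|$ for some $c'>0$. Starting from a vector with $q(v)<0$, greedy updates therefore drive $q$ to $-\infty$. Thus $\mathcal S\ne\mathbb R^d$, and we conclude that $\mathcal S=\ker Q$.

Every unit vector $v\perp\ker Q$ consequently has a word with $q(P_wv)<-1$. By compactness, finitely many words suffice.

Let $p'$ be a critical point nearest to $\theta$. As $\theta\to p$, condition (R1) places $(\theta-p')/r$ within $o(1)$ of such a unit vector $v$. The maps $T_j$, $j\in J$, are analytic near $p$ and fix $p'$, and $f(p')=f(p)$. Taylor expansion at $p'$ gives
$$f(T_w\theta)-f(p)=\tfrac12r^2\big(q(P_wv)+o(1)\big),$$
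uniformly over the finitely many words. ∎

### C. Convergence to Local Minima

The idea of excluding a saddle by passing below its level with probability bounded away from zero is also used by Malvetti et al. [15], for randomly projected gradient descent.

**Theorem 1 (Exact randomized Rotosolve).** Under Assumption 1, almost every circuit has the following properties.

1. There are $\mu,\delta>0$ such that $|\nabla f|^2\ge2\mu(f-f^*)$ wherever $f\le f^*+\delta$.
2. From almost every start, almost surely, every limit point of exact randomized Rotosolve is a local minimizer and $f(\theta^t)$ converges linearly. Moreover, the limiting value is the ground energy of $H$, or $\theta^t$ converges linearly to a nondegenerate local minimizer.

*Proof.* Take a circuit given by Lemma 3. By (R1) and the Morse–Bott lemma, every critical point $p$ that is not a saddle is a local minimizer, and
$$|\nabla f|^2\ge2\mu_p\,(f-f(p))\tag{6}$$
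holds near $p$ for some $\mu_p>0$. Compactness of the set of global minimizers gives part 1.

The values $f(\theta^t)$ decrease to a limit $f_\infty$. The conditional expected gain is $\Gamma(\theta^t)/d$, so $\sum_t\Gamma(\theta^t)<\infty$ almost surely. Thus all limit points lie in $K$. By Lemma 4, no iterate is critical.

Cover the saddles in $K$ by countably many neighborhoods from Lemma 5, each small enough that $f$ is constant on its critical points. Fix one of them, with center $p$. At each visit to it, the conditional probability of ever falling below $f(p)$ is at least $d^{-L}$. By Lévy's zero-one law, infinitely many visits imply $f_\infty<f(p)$ almost surely. A limit point in this neighborhood would force $f_\infty=f(p)$. Hence no limit point is a saddle.

The limit set is compact, so (6) eventually holds along the trajectory with a single constant. By (2), updating a coordinate of largest gain then removes a fixed fraction of $f(\theta^t)-f_\infty$. With ties broken by index, the events that this coordinate is selected are independent and have probability $1/d$. The law of large numbers gives linear convergence of the energy.

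If $f_\infty$ is not the ground energy, any limit point $p$ is nondegenerate by Lemma 3. All $T_j$ are then continuous at $p$ and fix it, so a small sublevel neighborhood of $p$ is invariant. In it, $|\theta^t-p|^2=O(f(\theta^t)-f_\infty)$. ∎

**Theorem 2 (Exact cyclic Rotosolve).** Under Assumptions 1 and 2, for almost every circuit, every permutation and almost every start, exact cyclic Rotosolve converges linearly to a nondegenerate local minimizer.

*Proof.* By Lemma 3, we may assume that $f$ is strongly regular. Take any subsequential limit of $d+1$ consecutive iterates. Its points have equal energy, and both endpoints of each step minimize $f$ along that step's coordinate. If its first step were nonzero, that gate would be flat, contradicting (R4).

So the steps tend to zero, and all limit points lie in the finite set $K$. The iterates therefore converge to some $p\in K$, at which all $Q_{jj}>0$ by (R2).

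The sweep map $S$ is analytic near $p$. By (5), the form $q(v)-q(DS(p)v)$ is a sum of squares that vanishes only if $Qv=0$. It is therefore positive definite. On a small box $\mathcal U$ around $p$, we get
$$q(S\theta-S\theta')\le q(\theta-\theta')-c|\theta-\theta'|^2.\tag{7}$$
If $Q$ is positive definite, taking $\theta'=p$ gives linear convergence.

Suppose that $p$ is a saddle. Let $\mathcal L$ be the Borel set of points whose $S$-orbits stay in $\mathcal U$ and converge to $p$. For $\theta,\theta'\in\mathcal L$, the sequence $q(S^k\theta-S^k\theta')$ decreases to zero by (7), so $q(\theta-\theta')\ge0$. Hence $\mathcal L$ meets each line parallel to a fixed negative direction of $q$ at most once, and is null.

Let $j$ be the first index of the sweep. On $\mathcal U$, the map $S$ does not depend on $\theta_j$. So $\mathcal L$ is the product of an interval and a null subset of $\mathbb T^{d-1}$. By Lemma 4, almost no start leads into $\mathcal L$ at the beginning of a sweep. ∎

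**Theorem 3 (Finite shots).** Under Assumptions 1–3, for almost every circuit and from every start, randomized Rotosolve converges almost surely to a nondegenerate local minimizer.

*Proof.* Take a circuit given by the second part of Lemma 3. Conditionally on the past and on $j_t$, the error in Lemma 1 satisfies $\mathbb E|\xi_t|^2\le C\sigma_t^2$. So $\sum_t|\xi_t|$ and, by Lemma 1, $\sum_t\Gamma(\theta^t)$ are finite almost surely. The iterates approach the finite set $K$, where no gate is flat. The steps then tend to zero, and $\theta^t$ converges to a point of $K$.

Let $p\in K$ be a saddle and $\mathcal B$ a sufficiently small ball around it. We claim that for all large $t$, a trajectory with $\theta^t\in\mathcal B$ later leaves $\mathcal B$ with conditional probability at least some fixed $c_0>0$. Lévy's zero-one law then excludes convergence to $p$. Fix a large constant $R$. The constants $c$, $C$, $\kappa$ and those in $O(\cdot)$ below do not depend on $R$.

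*Step 1: the noise moves the iterate away from $p$.* Up to sign, the angular error of an update is
$$\operatorname{Im}\frac{\xi_t}{h_j+ig_j}+O(|\xi_t|^2).$$
No eigenvector is prepared, so single-shot variances are bounded below by compactness. The first term is thus a sum of independent shot contributions with total variance of order $\sigma_t^2$. The second is $o(\sigma_t)$ with probability tending to one. By the Berry–Esseen theorem, with probability at least some $c_1(R)>0$, the error is small and
$$r:=|\theta^{t+1}-p|\ge R\sigma_t.$$

*Step 2: an escape word lowers the energy.* With probability at least $(2d)^{-L}$, the next indices spell the word of Lemma 5 and each error is at most $C\sigma_t$. The resulting iterate $\theta^{s_0}$ is within $O(\sigma_t)$ of $T_w\theta^{t+1}$. Writing $Z_s=f(p)-f(\theta^s)$, we obtain for large $R$
$$Z_{s_0}\ge cr^2-O(r\sigma_t)\ge\tfrac12cR^2\sigma_t^2.$$

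*Step 3: the deficit grows.* In $\mathcal B$, the best coordinate gains at least $\kappa|Z_s|$, by (2) and nondegeneracy. Let $b_s$ indicate that it is selected, and put $\Lambda_s=\prod_{s_0\le i<s}(1+\kappa b_i)$. While the iterates stay in $\mathcal B$, Lemma 1 gives $Z_{s+1}\ge(1+\kappa b_s)Z_s-C|\xi_s|^2$. Therefore
$$\frac{Z_s}{\Lambda_s}\ge Z_{s_0}-C\sum_{i\ge s_0}\frac{|\xi_i|^2}{\Lambda_i}.$$
Since $\mathbb E\Lambda_i^{-1}$ decays geometrically, the sum has expectation $O(\sigma_t^2)$. For large $R$, the right side is positive with probability at least $1/2$. As $\Lambda_s\to\infty$ and $f$ is bounded, the trajectory must then leave $\mathcal B$. ∎

### D. Structured Circuits

A prescribed circuit may lie in the exceptional set. A classical perturbation, which costs no circuit executions, restores the exact guarantees.

**Proposition 1.** Let $f$ be any function on $\mathbb T^d$ that is sinusoidal in each coordinate, such as the finite-sum loss of [4]. For almost every choice of coefficients,
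$$\tilde f=f+\sum_j(\alpha_j\cos\theta_j+\beta_j\sin\theta_j)+\sum_{j<k}\gamma_{jk}\sin\theta_j\sin\theta_k$$
is strongly regular. Exact Rotosolve on $\tilde f$, in either order, then converges linearly to a local minimizer of $\tilde f$, almost surely and from almost every start.

*Proof.* For fixed $\theta$ and $\gamma$, the pair $(g_j,h_j)$ is an invertible affine function of $(\alpha_j,\beta_j)$. So $\nabla\tilde f=0$ transversally cuts out a connected analytic manifold of codimension $d$. No Hessian entry vanishes identically on it: vary $(\alpha_j,\beta_j)$ for $Q_{jj}$, and $\gamma_{jk}$ for $Q_{jk}$.

As in Lemma 3, all critical points are then nondegenerate with all $Q_{jk}\ne0$, for almost all coefficients. At any of them $W_{jk}=Q_{jj}Q_{jk}\ne0$. The count for (R4) is unchanged, with $(\alpha_j,\beta_j)$ in place of $Y_j$. The proofs of Theorems 1 and 2 now apply. ∎

**Remark 1.** Theorem 1 is false without genericity. Let
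$$f=-\cos x-\cos y+(1-\cos z)(2\sin x\sin y-1).$$
From the open set $\sin x\sin y>1/2$, the updates $z,x,y,z$ land exactly on $(0,0,\pi)$. This is a nondegenerate saddle, fixed by every update.

## VI. Counterexamples and Undecidability

Here the circuit applies one $R_Y$ rotation to each qubit of $|0\cdots0\rangle$. Any function that is sinusoidal in each angle is an objective of this circuit: replace $\cos\theta_j$ by the Pauli operator $Z_j$ and $\sin\theta_j$ by $X_j$. Evaluations are exact.

### A. A Clock That Never Stops

Let $0<\lambda\le1$. Let $\Phi$ and $\Psi$ be functions of two registers of angles $a$ and $b$, sinusoidal in each angle, with values in $[1,1/\lambda]$. Add four angles $x,v,y,u$, write $s=\cos x\cos y$, and define
$$f=-\cos u-\cos v-\lambda\sin u\sin v+(1+s)\,\Phi\sin u+(1-s)\,\Psi\sin v.\tag{8}$$
Sweep in the order $x,a,v,y,b,u$. Call a point *admissible* if
$$x,y\in\{0,\pi\},\qquad u,v\in(0,\pi/2),\qquad\sin u<\lambda\sin v.$$

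**Lemma 6 (Clock).** A sweep from an admissible point ends at an admissible point and changes $y$ by $\pi$. Each $a$-update minimizes $\Phi$, and each $b$-update minimizes $\Psi$. None of $x,v,y,u$ is flat when visited, and $|\nabla f|>1$ at every iterate.

*Proof.* The angles $x,y$ enter only through $s(\Phi\sin u-\Psi\sin v)$. At an admissible point the bracket is negative, so the $x$-update sets $s=1$. The $\Psi$ term disappears, and the $a$-updates minimize $\Phi$.

The $v$-update minimizes $-\cos v-\lambda\sin u\sin v$. It gives $v\in(0,\pi/2)$ with $\tan v=\lambda\sin u$, so $\sin v<\lambda\sin u$. The bracket is now positive, and $y$ jumps by $\pi$ to make $s=-1$. Symmetrically, the $b$-updates minimize $\Psi$, and the $u$-update gives $\tan u=\lambda\sin v$. This restores admissibility.

Whenever $s=1$,
$$\partial_uf=\sin u+(2\Phi-\lambda\sin v)\cos u\ge\sin u+\cos u>1.$$
Whenever $s=-1$, the same bound holds for $\partial_vf$. ∎

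Minimizing along $v$ thus turns the current value of $y$ from a minimizer into a maximizer, in every sweep. This is the pathology asked about in [4].

**Theorem 4 (Failure on four qubits).** Let
$$H=-Z_u-Z_v-X_uX_v+X_u+X_v+Z_xZ_y(X_u-X_v).$$
From a nonempty open set of starts, exact cyclic Rotosolve in the order $x,v,y,u$ has a unique minimizer at every update and satisfies $|\nabla f(\theta^t)|>1$ for all $t$. The iterates do not converge, and $f(\theta^t)\to-2$, whereas $f^*\le-3$.

For the sum of $k$ disjoint copies, with a uniformly random start and a uniformly random fixed permutation, the gradient bound holds forever with probability $1-e^{-\Omega(k)}$.

*Proof.* This is (8) with $\lambda=\Phi=\Psi=1$ and no registers. The first sweep is continuous near an admissible point. It places $x$ and $y$ exactly in $\{0,\pi\}$, because they enter only through their cosines. So a whole neighborhood becomes admissible after one sweep, and satisfies the strict gradient bound during that sweep. Lemma 6 applies from then on.

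At each update of $u$ or $v$, the new squared cotangent exceeds that of the other angle by one. Hence $u,v\to0$ and $f\to-2$. At $s=1$ and $u=v=-\pi/2$, the value is $-3$.

Finally, each copy independently has a suitable start and the correct relative order with a fixed positive probability. ∎

**Remark 2.** For any fixed horizon $T$, finite-shot trajectories converge in probability to the exact one as the number of shots grows. So the cyclic algorithm has no iteration bound that holds uniformly for all sufficiently small noise levels.

**Remark 3.** Every update in Theorem 4 is optimal over the qubit's entire Bloch sphere. Rotoselect [1], free-axis selection [16] and free-quaternion selection [17], run exactly from the same state and in the same order, therefore produce the same non-convergent states.

### B. Simulation and Undecidability

The clock lets two registers minimize unrelated functions while the energy keeps decreasing. Below, we identify an angle with the unit vector $(\cos,\sin)$.

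**Lemma 7 (Simulation).** Let $\varphi_1,\dots,\varphi_r:(\mathbb R^2)^r\to\mathbb R^2$ be polynomial maps with rational coefficients. There is an objective (8) with rational coefficients for which each sweep performs the simultaneous update
$$a_i\leftarrow\varphi_i(a)/|\varphi_i(a)|,\qquad i=1,\dots,r,$$
as long as no denominator vanishes. The start must be admissible, with $b$ consisting of copies of $a$. No gate is flat when visited.

*Proof.* Let $k\ge1$ bound the degrees, and let $b=(b^1,\dots,b^k)$ hold $k$ copies of $a$. Obtain $\tilde\varphi_i(b)$ by evaluating the $\ell$-th factor of each monomial on $b^\ell$. The result is sinusoidal in every angle. Take $\lambda=1/2$ and
$$\Phi=\tfrac32-\eta\sum_i\langle a_i,\tilde\varphi_i(b)\rangle,\qquad\Psi=\tfrac32-\eta\sum_{i,\ell}\langle a_i,b_i^\ell\rangle,$$
with rational $\eta>0$ small enough that both lie in $[1,2]$. By Lemma 6, the $a$-updates apply the map, and the $b$-updates copy the result. ∎

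For example, complex squaring makes Rotosolve run the chaotic angle-doubling map on seven qubits. We next encode a machine in a dynamical system, in the spirit of Moore [18]. We use Minsky's theorem [19]: there is a fixed two-counter machine whose halting, given its initial counter values, is undecidable.

**Theorem 5 (Undecidability).** There are a fixed number of qubits, a fixed $H$ with rational Pauli coefficients, a fixed sweep order, and a computable sequence of starts with rational sines and cosines, with the following property. Throughout some neighborhood of each start, exact cyclic Rotosolve has one of two behaviors:

1. it reaches the ground state of $H$ after finitely many sweeps; or
2. its iterates do not converge, and the gradient norm exceeds one at all of them.

No algorithm decides, given the start, which behavior occurs.

*Proof.* *Counters.* Represent a counter value $k\ge0$ by any angle $c\in(0,\pi/2)$ with $\cot c\in(k,k+1)$. Normalizing $(\cos c+e\sin c,\ \sin c)$ adds $e\in\{-1,0,1\}$ to the counter. The machine decrements only positive counters.

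*Control.* Represent bits by the vectors $(\pm1,0)$. Normalizing $(\cos c-\sin c,\ 0)$ yields a bit that tests whether the counter is zero. Every integer-valued function of finitely many bits is a rational polynomial in their cosines. This covers both the increments $e$ and the next control state.

A phase bit alternates between a waiting step, which refreshes the two test bits, and a step that executes one instruction. A further bit $\chi$ has $\cos\chi=-1$ until the machine halts, and $\cos\chi=1$ afterwards. No vector to be normalized ever vanishes. Lemma 7 gives an objective $f_1$, with observable $H_1$, on which Rotosolve runs this machine.

*Halting.* Add an angle $\omega$, updated first in each sweep, and let $d$ be the total number of angles. For an integer $M>\|H_1\|+d$, define
$$f=\frac{1+\cos\omega}2\,f_1+\frac{1-\cos\omega}2\,f_2,\qquad f_2=-M\cos\chi-\sum_{\theta_j\ne\omega}\cos\theta_j,$$
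where the sum runs over all angles other than $\omega$. Start with $\omega=0$, at an admissible point that encodes the machine's input. Rational points are dense on the circle, so such a start can be computed.

While $\cos\chi=-1$, we have $f_1<f_2$. Then $\omega$ stays at zero and the other angles see only $f_1$. If the machine never halts, Lemma 6 gives behavior 2.

If the machine halts, then $\cos\chi=1$ makes $f_2<f_1$, and $\omega$ moves to $\pi$. The rest of that sweep sets all other angles to zero. This prepares the ground state, because $H$ is block diagonal in the qubit $\omega$, the block of $f_2$ is diagonal, and $\min f_2<-\|H_1\|$.

*Neighborhoods.* No gate is flat when visited, so any finite part of the trajectory depends continuously on the start. In the halting case, nearby runs also reach $\omega=\pi$ and finish exactly.

In the other case, one sweep from a nearby start makes the clock admissible, with $\omega=0$ and $b$ an exact copy of $a$. The second sweep makes all bits exact and leaves each counter in the correct open interval. From then on, the same computation proceeds.

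Deciding between the two behaviors would therefore decide the halting problem. ∎

## VII. Conclusions

On almost every circuit, the local PL inequality holds and exact randomized Rotosolve almost always finds local minimizers. Under Assumption 2, the exact cyclic algorithm and the randomized algorithm with growing shot counts do so too. In the worst case, exact cyclic Rotosolve need not approach stationarity, and no algorithm can classify its convergent runs.

These results have limits. The rate constants are not explicit, so they do not yield polynomial running times. The counterexamples use specially chosen Hamiltonians, and their infinite runs rely on exact evaluations. It remains open whether Theorems 2 and 3 hold without Assumption 2, whether randomness in few-qubit gates alone suffices for generic local Hamiltonians, and whether the outcome of randomized Rotosolve is also undecidable.
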